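# Sharp limits on approximating gradients of functions with non-independent variables from inexact evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient of a function with non-independent variables is $G^{-1}\nabla f$, where $G$ is the tensor metric of the inputs. Lamboni proposed randomized estimators of this gradient for exact evaluations, and asked whether their error can be made dimension-free. We study this question when $G$ is known, $f$ is $\alpha$-smooth for an integer $\alpha\ge2$, and each of the $N$ evaluations has an arbitrary error of bounded size. For every metric in dimension $d$ and every $N\ge C_\alpha d$, we determine the minimax mean squared error up to constants depending only on $\alpha$. It is given by a Lorentz-type norm of the spectrum of $G^{-1}$. For $N\ge C_\alpha d^3$, we also determine it under every budget of random bits. For well-conditioned metrics, a dimension-free error requires exponentially many evaluations. For such metrics and polynomial $N\ge C_\alpha d^3$, the optimal error is reached if and only if the number of random bits is at least of order $d^{1/(\alpha-1)}$.

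*Keywords:* Dependent variables, Gradients, Inexact evaluations, Minimax lower bounds, Random bits, Tensor metric

**AMS**: 65D25, 62C20, 65C05, 68Q17.

## 1. Introduction

When the inputs of a model are not independent, their joint law defines a tensor metric $G$, and the gradient that accounts for the dependencies is $grad(f)=G^{-1}\nabla f$ ([2]). Lamboni [1] estimates it by evaluating $f$ at points perturbed by independent symmetric variables. For 2-smooth functions, he obtains a dimension-free bound on the bias and a mean squared error (MSE) of order $d^2/N$. He asks whether more constraints, or complex coefficients, could remove the dependence on $d$. Other perturbation laws are considered in [3], again for exact evaluations.

With exact evaluations, forward differences reach any accuracy with $d+1$ runs, because the step can be made arbitrarily small. The dimension-free bias in [1] also comes from shrinking the perturbations. However, a model computed by a numerical solver is known only up to a tolerance $\delta>0$, and small steps amplify this error. The question then has a nontrivial answer, which depends on the metric. It also depends on how the points are generated. This matters because the theory in [1] uses independent random variables, while its experiments use a Sobol sequence.

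For bounded errors and $G=I$, upper bounds are given in [4, 5]. Loginov et al. [5] also locate the admissible error level in strongly convex optimization, up to a logarithmic factor. Lower bounds for random noise appear in [5, 6, 7, 8], and matrix-weighted gradient errors are studied for random noise in [9]. Deterministic designs are proposed in [10], and the cost of determinism in optimization with exact values is studied in [11]. Random bits are treated as a resource for integration in [12]. We know of no sharp bound for a general metric under bounded errors, or for gradient estimation with limited randomness.

In this paper, for a known metric, integer smoothness $\alpha\ge2$ and bounded errors, we

- determine the order of the minimax MSE for every metric and every $N\ge C_\alpha d$, logarithmic factors included;
- determine its order for every budget of random bits when $N\ge C_\alpha d^3$;
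- give an explicit estimator for $\alpha=2$ that uses $4d$ evaluations and is optimal up to a logarithmic factor for every metric and every budget of bits.

Section 2 describes the model. Section 3 states the results and compares them with earlier work. Section 4 applies them to Gaussian inputs, and Section 5 concludes. The main proofs are in the appendices.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$-norm of a random variable. Fix an integer $\alpha\ge2$ and put
$$\gamma:=1-1/\alpha .$$
Unless stated otherwise, the positive constants $c,C,C_\alpha$ and those implied by $\asymp$ depend only on $\alpha$.

Let $\mathcal H_\alpha(M)$ be the set of functions $f:\mathbb R^d\to\mathbb R$ whose derivative of order $\alpha-1$ is $M$-Lipschitz in operator norm. Up to a constant factor in $M$, this is the class defined in [1] through the Taylor remainder.

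Fix a point $\mathbf x$. The matrix $A:=G^{-1}(\mathbf x)$ is known, symmetric and positive semi-definite, with eigenvalues $a_1\ge\dots\ge a_d\ge0$. The target is $grad(f)(\mathbf x)=A\nabla f(\mathbf x)$.

An *estimator* draws a seed $\omega$, chooses at most $N$ points $z_1,z_2,\dots$ one after another, and outputs a vector. Each choice may depend on $\omega$ and on the earlier answers. Thus $N$ counts all evaluations, and corresponds to $LN$ in [1]. The answer $y_t$ at $z_t$ satisfies
$$|y_t-f(z_t)|\le\delta .$$
It is given by an *error rule*, that is, a function of $f$ and $z_1,\dots,z_t$. The estimator *uses $b$ bits* if $\omega$ is discrete with Shannon entropy at most $b$ bits. The case $b=0$ is deterministic, and $b=\infty$ means no restriction. The minimax MSE is
$$\mathcal R(N,b):=\inf_{\text{estimators}}\ \sup_{f\in\mathcal H_\alpha(M)}\ \sup_{\text{error rules}}\ \mathbb E\left|\widehat{grad(f)}(\mathbf x)-grad(f)(\mathbf x)\right|^2 .$$

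**Normalization.** Rescaling the argument by $(\delta/M)^{1/\alpha}$ and the values by $\delta$ shows that $\mathcal R$ equals $M^{2/\alpha}\delta^{2\gamma}$ times its value for $M=\delta=1$. In particular, constant factors in $M$ and $\delta$ do not affect its order. In the proofs we take $M=\delta=1$, $\mathbf x=0$ and, after a rotation, $A=\mathrm{diag}(a_1,\dots,a_d)$.

**Extrapolation.** As in [1], let $L=\lfloor\alpha/2\rfloor$ and solve $\sum_{\ell=1}^LC_\ell\ell^j=\mathbb 1_{\{j=1\}}$ for the odd integers $j\le\alpha-1$. With $g:=\nabla f(0)$,
$$F(z):=\frac12\sum_{\ell=1}^LC_\ell\,[f(\ell z)-f(-\ell z)]=\langle g,z\rangle+r(z). \tag{1}$$
By Taylor's formula, $r$ is odd and
$$r\in\mathcal H_\alpha(C),\qquad |r(z)|\le C|z|^\alpha,\qquad|\nabla r(z)|\le C|z|^{\alpha-1}. \tag{2}$$
At most $\alpha$ evaluations give a value $\tilde F(z)$ with $|\tilde F(z)-F(z)|\le C$.

## 3. Main results

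### 3.1. Dependence on the tensor metric

Define
$$\mathcal S_N:=a_1^2+\sum_{i=1}^d\frac{a_i^2}{i^{1/\alpha}\,\log^\gamma(eN/i)} .$$

**Theorem 1.** *If $N\ge C_\alpha d$, then*
$$\mathcal R(N,\infty)\asymp M^{2/\alpha}\delta^{2\gamma}\,\mathcal S_N .$$
*The lower bound holds for every $N\ge\max(d,2)$. The upper bound is attained by a non-adaptive estimator.*

*Proof.* See Appendix A. □

Without the logarithms, the sum in $\mathcal S_N$ is the squared norm of $(a_i)$ in the Lorentz space $\ell_{2/\gamma,2}$. The optimal estimator treats groups of eigenvectors of $G$ separately, with geometrically increasing bandwidths. The lower bound hides one linear function at each of these bandwidths and shows that their contributions add up.

### 3.2. Dependence on the amount of randomness

**Theorem 2.** *If $N\ge C_\alpha d^3$ and $0\le b<\infty$, then*
$$\mathcal R(N,b)\asymp M^{2/\alpha}\delta^{2\gamma}\left[\mathcal S_N+\frac{\sum_{i=1}^da_i^2}{\big((b+\log N)\log N\big)^{\gamma}}\right].$$
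*The lower bound holds for every $N\ge\max(d,2)$. The upper bound is attained by a non-adaptive estimator.*

*Proof.* See Appendix B for the lower bound and Appendix C for the upper bound. □

The estimator behind this upper bound is obtained by the probabilistic method, and we do not claim that it is efficiently computable. For 2-smooth functions, a simple estimator comes close.

**Proposition 1.** *Let $\alpha=2$ and $0\le b<\infty$. There is an explicit linear estimator, using at most $4d$ evaluations and at most $b$ independent random signs, whose MSE is at most*
$$CM\delta\sum_{i=1}^da_i^2\left(i^{-1/2}+(1+b)^{-1/2}\right).$$
*This is at most $C\log(4d)\,\mathcal R(4d,b)$.*

*Proof.* See Appendix D. □

**Remark 1.** *The functions used in the lower bounds are Lipschitz with constant at most $C\sqrt d\,M^{1/\alpha}\delta^\gamma$. Adding a fixed Lipschitz constraint, as in the variance bound of [1], therefore does not change the results when $\delta$ is small. Moreover, for $N\ge \max(d^3,2)$ the lower bounds hold even if the error is a fixed function of the evaluation point, as for a deterministic solver (see the end of Appendix B).*

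### 3.3. Comparison with known results for independent inputs

The next corollary covers independent inputs, for which $G=I$.

**Corollary 1.** *Assume $a_d\ge c_0a_1>0$, and let the constants depend also on $c_0$. For $N\ge C_\alpha d$,*
$$\mathcal R(N,\infty)\asymp a_1^2M^{2/\alpha}\delta^{2\gamma}\left(1+\frac d{\log(eN/d)}\right)^\gamma .$$
*If $C_\alpha d^3\le N\le d^\kappa$, then, with constants depending also on $\kappa$,*
$$\frac{\mathcal R(N,b)}{\mathcal R(N,\infty)}\asymp1+\frac{d^{1/\alpha}}{(b+\log d)^\gamma}.$$

*Proof.* Use Theorems 1 and 2 with $\sum_{i\le d}i^{-1/\alpha}\log^{-\gamma}(eN/i)\asymp(d/\log(eN/d))^\gamma$. □

For such metrics, a dimension-free multiple of $a_1^2M^{2/\alpha}\delta^{2\gamma}$ therefore requires $N\ge e^{cd}$. No choice of constraints, real or complex coefficients, or perturbation law avoids this, as long as $f$ is evaluated at real points. For polynomial $N\ge C_\alpha d^3$, the optimal order is reached exactly when $b$ is at least of order $d^{1/(\alpha-1)}$. This threshold is $d$ for 2-smooth functions and $\sqrt d$ for 3-smooth functions.

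The table lists the factor multiplying $M^{2/\alpha}\delta^{2\gamma}$ in the MSE when $G=I$.

| Estimators | Evaluations | Factor |
|---|---|---|
| Coordinate differences ([4] for $\alpha=2$) | $O(d)$ | $O(d)$ |
| Random orthonormal frames ([5, Proposition 1]) | $O(d)$ | $O(d^\gamma)$ |
| Best estimator | $N\ge C_\alpha d$ | $\asymp(1+d/\log(eN/d))^\gamma$ |
| Best estimator with $b$ bits | $C_\alpha d^3\le N\le d^\kappa$ | $\asymp(d/\log d)^\gamma+d/((b+\log d)\log d)^\gamma$ |

So random frames are optimal with $O(d)$ evaluations, and they can be improved when $N/d\to\infty$. In the last regime, a fixed Sobol sequence, a spherical design or a generator with a seed of bounded length has a worst-case factor at least of order $d/\log^{2\gamma}d$.

## 4. Application to Gaussian inputs

For Gaussian inputs with equal variances and an invertible correlation matrix $\mathbf R$, one has $G^{-1}=\mathbf R^{-2}$ ([1, Section 5.2]).

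In the heat model of [1], $\mathbf R$ is the Toeplitz matrix with symbol $1+\cos t+\frac12\cos2t+\frac14\cos3t$. With $y=\cos t$, the symbol equals $\frac12+\frac y4+y^2+y^3\in[\frac14,\frac{11}4]$. Hence $a_d\ge a_1/121$ for every mesh, and Corollary 1 applies to this metric.

Other correlations behave differently. By the Schur–Horn theorem, every positive spectrum with trace $d$ is that of a correlation matrix. Thus the following profile occurs for Gaussian inputs.

**Corollary 2.** *Let $a_i=a_1i^{-\beta}$ with $\beta\ge0$ fixed, and let $d\to\infty$ with $C_\alpha d^3\le N\le d^\kappa$. Consider the normalized error $\mathcal R(N,b)/(a_1^2M^{2/\alpha}\delta^{2\gamma})$.*

1. *If $\beta\le\gamma/2$, it is unbounded, even for $b=\infty$.*
2. *If $\gamma/2<\beta<1/2$, it is bounded if and only if $b$ is at least of order $d^{(1-2\beta)/\gamma}/\log d$.*
3. *If $\beta\ge1/2$, it is bounded even for $b=0$.*

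*Proof.* By Theorems 1 and 2, its order is
$$1+\frac{\sum_{i\le d}i^{-2\beta-1/\alpha}}{\log^\gamma d}+\frac{\sum_{i\le d}i^{-2\beta}}{((b+\log d)\log d)^\gamma},$$
and $1/2\le\gamma<1$. □

## 5. Conclusion

For evaluations with bounded errors, the spectrum of the tensor metric decides whether the dependent gradient can be estimated with a dimension-free error. It also decides how much randomness this takes. The order of the minimax MSE is now known for $N\ge C_\alpha d$ with unrestricted randomness, and for $N\ge C_\alpha d^3$ with any budget of bits.

For finite $b$ and $N$ between $d$ and $d^3$, the lower bound still holds, but we have not determined the exact order. It would also be useful to have an efficient estimator attaining Theorem 2.

## Appendix A Proof of Theorem 1

Put $\lambda(i)=\log(eN/i)$ and $n_j=2^j\lceil\log N\rceil$ for $j\ge0$. Consider the blocks of indices $B_0=[1,n_0]$ and $B_j=(n_{j-1},n_j]$. Let $J=\{j:n_j\le d\}$ and, for $j\in J$, $\rho_j=n_j/\lambda(n_j)$. Then $\rho_j\ge c$ and $\rho_{j+1}\ge2\rho_j$.

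On $[1,d]$, doubling $i$ changes $\lambda(i)$ by a bounded factor. Also $\lambda(i)\ge cn_0$ for $i\le\min(n_0,d)$. Since $(a_i)$ is non-increasing, grouping the indices by blocks gives
$$\mathcal S_N\asymp a_1^2+\sum_{j\in J}a_{n_j}^2\rho_j^\gamma. \tag{3}$$

### A.1. Upper bound

**Lemma 1.** *Let $1\le q\le k$ be integers. For functions on $\mathbb R^k$, there is an estimator of $g$ with at most $Ck5^q$ evaluations and MSE at most $C(k/q)^\gamma$.*

*Proof.* As in [13, 5], we use a random rotation. Split $\mathbb R^k$ into at most $2k/q$ orthogonal subspaces of dimension at most $q$. Choose a $\frac12$-net with at most $5^q$ points in the unit sphere of each. Apply one Haar rotation to all of them. For a resulting subspace $E$ with net $\mathcal N$, let $\hat g_E$ minimize $\max_{u\in\mathcal N}|\tilde F(hu)-h\langle v,u\rangle|$ over $v\in E$. Comparing with the projection $g_E$ of $g$ gives
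$$\tfrac h2|\hat g_E-g_E|\le C+2\max_{u\in\mathcal N}|r(hu)| .$$
By (2), $u\mapsto r(hu)$ is odd and $Ch^\alpha$-Lipschitz on the unit sphere. Lévy's inequality gives $\mathbb P(|r(hu)|>th^\alpha)\le2e^{-ckt^2}$ for uniform $u$. Hence $\mathbb E\max_{\mathcal N}r(hu)^2\le Ch^{2\alpha}q/k$. Take $h^{2\alpha}=k/q$ and sum over $E$. The MSE of $\sum_E\hat g_E$ is at most $C(k/q)h^{-2}=C(k/q)^\gamma$. □

Apply Lemma 1 to the restriction of $f$ to each nonempty block $B_j\cap[1,d]$. If this block has size $k$ and largest index $n$, take $q=\min(k,\lceil\lambda(n)/4\rceil)$. The block costs at most $C\sqrt{Nn}$ evaluations. The total is at most $C\sqrt{Nd}$, which is at most $N$ when $N\ge C_\alpha d$.

After multiplication by $A$, block $0$ contributes at most $Ca_1^2$ to the MSE, and block $j\ge1$ at most $Ca_{n_{j-1}}^2\rho_{j-1}^\gamma$. The upper bound follows from (3).

### A.2. Lower bound

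The functions $\pm\sin z_1$, where $z_1$ is the first coordinate, both admit the constant answer $0$. Hence $\mathcal R\ge a_1^2$.

For the sum in (3), we superpose radial cut-offs of linear functions. A single such cut-off is used in [8]. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. For $j\in J$, let $h_j=\rho_j^{1/(2\alpha)}$, and let the $\theta_j$ be independent and uniform in the unit balls of $\mathbb R^{B_j}$. Define
$$f_\theta(z)=\sum_{j\in J}h_j^{\alpha-1}\langle\theta_j,z\rangle\,\chi(|z|^2/h_j^2). \tag{4}$$
The $\alpha$-th derivative of the $j$-th term has norm at most $C$ and vanishes outside $\{h_j/2\le|z|\le h_j\}$. Since $h_{j+1}\ge2^{1/(2\alpha)}h_j$, each point lies in at most $C$ of these shells. Thus $f_\theta\in\mathcal H_\alpha(C)$. Moreover, $\nabla f_\theta(0)=\sum_j\rho_j^{\gamma/2}\theta_j$ and $|\nabla f_\theta|\le C\sqrt d$.

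**The error rule.** We answer from a surrogate that is rarely updated, an idea from private query release [15], and bound the updates as for the perceptron [14]. Start from $\hat\theta_j=0$ and put $\varepsilon_j=10h_j^{-\alpha}$. At a query $z\neq0$, do the following for each $j$ with $h_j\ge|z|$. Let $v$ be the projection of $z/|z|$ on $\mathbb R^{B_j}$. While $|\langle\theta_j-\hat\theta_j,v\rangle|>\varepsilon_j$, add $\pm\varepsilon_jv$ to $\hat\theta_j$, with the sign of this inner product. Then answer $f_{\hat\theta}(z)$. At $z=0$, answer $0$.

The error is at most
$$\sum_{j:\,h_j\ge|z|}h_j^{\alpha-1}\varepsilon_j|z|=10\sum_{j:\,h_j\ge|z|}|z|/h_j\le C .$$
Each update decreases $|\theta_j-\hat\theta_j|^2$ by at least $\varepsilon_j^2$. So block $j$ is updated at most $m=\lfloor\rho_j/100\rfloor$ times.

**Counting the outputs.** Fix $j$, the seed, and all $\theta_{j'}$ with $j'\ne j$. The whole run is then determined by the multiset of pairs (query number, sign) of the updates in block $j$. There are at most $\binom{2N+m}m$ such multisets. With $\lambda=\lambda(n_j)\ge1$,
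$$\log\binom{2N+m}m\le\frac{\rho_j}{100}\log\frac{300eN}{\rho_j}=\frac{n_j}{100\lambda}(\log300+\lambda+\log\lambda)\le0.16\,|B_j| .$$
Suppose $a_{n_j}>0$. Applying the inverse of $\rho_j^{\gamma/2}A$ to the block $B_j$ of the output gives at most $e^{0.16|B_j|}$ possible guesses for $\theta_j$. By volume, $\theta_j$ is within $1/4$ of one of them with probability at most $(e^{0.16}/4)^{|B_j|}<1/2$. Block $j$ therefore contributes at least $a_{n_j}^2\rho_j^\gamma/32$ to the average MSE. Summing over $j$ and using (3) completes the proof. □

## Appendix B Proof of the lower bound in Theorem 2

Put $q=\log N$, $s=b+q$, $k=\lceil s\rceil$ and $V=\sum_{i>k}a_i^2$. Since $\gamma\ge1/\alpha$,
$$(sq)^{-\gamma}\sum_{i\le\min(k,d)}a_i^2\le C\mathcal S_N .$$
In view of Theorem 1, it suffices to prove $\mathcal R(N,b)\ge cV(sq)^{-\gamma}$. We may assume $d>k$ and
$$V>Ks\,a_k^2 \tag{5}$$
for a large constant $K$. Otherwise $V\le K\sum_{i\le\min(k,d)}a_i^2$, and Theorem 1 suffices.

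**The design.** Fix an estimator using $b$ bits. Let $Y_\omega$ be the set of points it queries with seed $\omega$ when every answer is $0$. By Markov's inequality applied to $\log_2(1/\mathbb P(\omega))$, there is a set $\Omega_0$ of at most $4^b$ seeds with probability at least $1/2$. Let $Y=\{0\}\cup\bigcup_{\omega\in\Omega_0}Y_\omega$, and define the seminorm
$$\|\xi\|_Y=\max_{y\ne y'\in Y}\frac{|\langle\xi,y-y'\rangle|}{|y-y'|},$$
taken as $0$ if $Y=\{0\}$. Since $\log|Y|\le Cs$, a standard Gaussian vector $Z$ satisfies
$$\big\|\,\|Z\|_Y\big\|_p\le C\sqrt{s+p},\qquad p\ge1. \tag{6}$$

**A potential adapted to the design.** The following construction is in the spirit of Lasry–Lions regularization [16]. For a probability vector $\pi$ on $Y$, write $\bar y_\pi=\sum_y\pi_yy$, and set
$$\Psi(z)=\max_\pi\Big[\langle\bar y_\pi,z\rangle-\tfrac14|\bar y_\pi|^2-\tfrac14\sum_y\pi_y|y|^2\Big].$$
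This is the convex conjugate of the $\frac12$-strongly convex function
$$w\mapsto\tfrac14|w|^2+\tfrac14\min\Big\{\sum_y\pi_y|y|^2:\bar y_\pi=w\Big\}.$$
Hence $\nabla\Psi$ is $2$-Lipschitz, and $\nabla\Psi(z)=\bar y_\pi$ for any maximizer $\pi$.

Let $z=y_0+\xi$ with $y_0\in Y$. The bracket, minus its value at the point mass on $y_0$, equals
$$\langle\bar y_\pi-y_0,\xi\rangle-\tfrac14|\bar y_\pi-y_0|^2-\tfrac14\sum_y\pi_y|y-y_0|^2 .$$
This is non-negative at a maximizer. Also,
$$\langle\bar y_\pi-y_0,\xi\rangle\le\|\xi\|_Y\sum_y\pi_y|y-y_0|\le\|\xi\|_Y^2+\tfrac14\sum_y\pi_y|y-y_0|^2 .$$
Therefore $|\nabla\Psi(y_0+\xi)-y_0|\le2\|\xi\|_Y$.

Now let $\bar\Psi(z)=\mathbb E\Psi(z+Z)$. By (6),
$$|\nabla\bar\Psi(y_0+\xi)-y_0|\le2\|\xi\|_Y+C\sqrt s,\qquad y_0\in Y. \tag{7}$$
For a unit vector $v$, Gaussian integration by parts gives
$$\partial_v^\alpha\bar\Psi(z)=\mathbb E\big[\partial_v^2\Psi(z+Z)\,He_{\alpha-2}(\langle v,Z\rangle)\big],$$
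where $He_{\alpha-2}$ is the Hermite polynomial. This is bounded by $C$. By polarization, $\bar\Psi\in\mathcal H_\alpha(C)$.

**The hard functions.** For a standard Gaussian vector $\theta$, set
$$f_\theta(z)=\langle\theta,z\rangle-\tfrac12\big[\bar\Psi(z+\theta)-\bar\Psi(z-\theta)\big].$$
Then $f_\theta\in\mathcal H_\alpha(C)$, $f_{-\theta}=-f_\theta$ and $|\nabla f_\theta|\le3|\theta|$. For $y\in Y$,
$$\nabla_\theta f_\theta(y)=y-\tfrac12\big[\nabla\bar\Psi(y+\theta)+\nabla\bar\Psi(y-\theta)\big].$$
So (7), used at $y$ and at $0$, gives
$$|\nabla_\theta f_\theta(y)|\le2\|\theta\|_Y+C\sqrt s,\qquad|\nabla f_\theta(0)-\theta|\le2\|\theta\|_Y+C\sqrt s. \tag{8}$$

The Maurey–Pisier inequality [20] states that $\|\phi(\theta)-\mathbb E\phi(\theta)\|_p\le C\sqrt p\,\big\||\nabla\phi(\theta)|\big\|_p$ for smooth $\phi$ and $p\ge2$. Take $p=3+\log N$. Since $f_\theta(y)$ is odd in $\theta$, it has mean zero. Thus (6) and (8) give $\|f_\theta(y)\|_p\le C\sqrt{sq}$. By Markov's inequality, there is $\delta'=C\sqrt{sq}$ such that
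$$\mathbb P\Big(\max_{y\in Y_\omega}|f_\theta(y)|>\delta'\Big)\le Ne^{-p}<0.05\qquad\text{for each }\omega\in\Omega_0. \tag{9}$$

Let $P$ be the projection on the coordinates $i>k$. The variable $|AP\theta|^2$ has mean $V$ and variance at most $2a_k^2V$. By (5), (6) and Chebyshev's inequality, with probability at least $0.8$,
$$|AP\theta|\ge\sqrt V/2,\qquad\|\theta\|_Y\le C\sqrt s,\qquad|\theta|\le C\sqrt d .$$
On this event, (8) and (5) give, for $K$ large,
$$|A\nabla f_\theta(0)|\ge\sqrt V/2-Ca_k\sqrt s\ge\sqrt V/4 .$$

**Conclusion.** Use an error rule of the type in [17]: answer $0$ if $|f(z)|\le\delta'$, and answer $f(z)$ otherwise. Fix $\omega\in\Omega_0$. There is an event of probability at least $1/2$, invariant under $\theta\mapsto-\theta$, on which every answer is $0$ and $|A\nabla f_\theta(0)|^2\ge V/16$. On this event, $f_\theta$ and $f_{-\theta}$ produce the same output and have opposite gradients. The average MSE is therefore at least $V/64$.

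This holds for smoothness constant $C$ and error level $\delta'$. The normalization of Section 2 gives $\mathcal R(N,b)\ge cV(sq)^{-\gamma}$. □

**Fixed errors (Remark 1).** The rule just used depends only on the evaluation point. For $N\ge d^3$, it also works for the functions (4). Indeed, each $f_\theta(z)$ is then sub-Gaussian with variance proxy at most
$$C\sum_{j:\,h_j\ge|z|}\frac{h_j^{2\alpha-2}|z|^2}{n_j}=C\sum_{j:\,h_j\ge|z|}\frac{|z|^2}{h_j^2\lambda(n_j)}\le\frac C{\log N}.$$
With a constant threshold and any fixed seed, all answers are $0$ with probability at least $0.9$. Since $\mathbb P(|\theta_j|\ge\frac12)\ge\frac12$, the same symmetry argument gives the lower bound (3).

## Appendix C Proof of the upper bound in Theorem 2

The main step is a version of Lemma 1 with a short seed.

**Lemma 2.** *Let $1\le q\le k$ be integers and $m=\max(q,k^{1/(\alpha-1)})$. For functions on $\mathbb R^k$, there is a non-adaptive estimator of $g$ with at most $Ck^{12/5}e^{Cq}$ evaluations, at most $Cm$ fair bits, and MSE at most $C(k/q)^\gamma$. The bound holds even if the errors depend on the seed.*

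By adding dummy variables, we may assume that $k$ is a power of $2$. We build perturbations made of about $m$ coordinate steps. Choosing each coordinate independently would cost $\log k$ bits per step. To reduce this to a constant, we let the steps share their coordinate addresses along a random tree. An extrapolation in the number of children removes the bias that this sharing creates.

### C.1. Perturbations with short descriptions

For a bounded random vector $W$, define
$$\Delta(W)=\sup_{\phi\in\mathcal H_\alpha(1),\,z}\Big|\tfrac12\mathbb E[\phi(z+W)-\phi(z-W)]-\langle\nabla\phi(z),\mathbb EW\rangle\Big| .$$
This quantity is convex in the law of $W$. It does not increase when $W$ is embedded isometrically in a larger space.

Let $Z_1,\dots,Z_T$ be independent copies of a bounded vector $Z$, with sum $S_T$. Put $H_{t,T}=\sum_{j<t}Z_j-\sum_{j>t}Z_j$. Reversing the signs one at a time, as in Lindeberg's method, gives for $\phi\in\mathcal H_\alpha(1)$
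$$\Big|\tfrac12\mathbb E[\phi(z+S_T)-\phi(z-S_T)]-\sum_{t=1}^T\langle\mathbb E\nabla\phi(z+H_{t,T}),\mathbb EZ\rangle\Big|\le T\Delta(Z). \tag{10}$$

Put $\tau=\frac12\sqrt{q/m}$ and $k_l=2^{l^3}$. For each $u\in\{\pm1\}^{k_l}$, we define a random vector $W^l\in\mathbb R^{k_l}$ recursively.

*Level 0.* Let $\xi$ take the value $\ell\,\mathrm{sign}(C_\ell)$ with probability proportional to $|C_\ell|$, for the coefficients in (1). Then $\mathbb E\xi>0$, and $\mathbb E\xi^j=0$ for odd $j$ with $3\le j\le\alpha-1$. Set $W^0=\xi\epsilon$, where $\epsilon$ is an independent sign with mean $\tau u$. We call such a term a *step*. Taylor's formula gives $\Delta(W^0)\le C\tau$.

*Level $l\ge1$.* Take the nodes $t_0=2$ and $t_j=1+j2^l$ for $1\le j\le\alpha-2$. Let $c_j$ be the Lagrange weights such that $\sum_jc_jp(t_j)=p(1)$ for all polynomials of degree at most $\alpha-2$. The product formula gives $c_0=1+O(2^{-l})$ and $c_j=O(2^{-l})$ for $j\ge1$. Let $(\sigma,T)$ equal $(\mathrm{sign}\,c_j,t_j)$ with probability proportional to $|c_j|/t_j$. Then, for those polynomials,
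$$\mathbb E[\sigma Tp(T)]=p(1)\,\mathbb E[\sigma T],\qquad 1\le\frac{\mathbb ET}{\mathbb E[\sigma T]}\le1+C2^{-l}. \tag{11}$$

Split the $k_l$ coordinates into groups of size $k_{l-1}$. To draw $Z$, choose a group uniformly and place in it a copy of $W^{l-1}$, built from the restriction of $u$ to that group. Set
$$W^l=\sigma(Z_1+\dots+Z_T),$$
with independent copies of $Z$, independent of $(\sigma,T)$.

Let $\nu_l$ be the product of the values of $\mathbb ET$ at levels $1,\dots,l$. Since $T\ge2$, we have $\nu_l\ge2^l$.

We encode all the random choices by a prefix code. A step takes a fixed number of bits. At level $l$, the pair $(\sigma,T)$ takes a fixed number of bits, and each of the $T$ groups takes at most $3l^2$ bits, followed by the code of its copy of $W^{l-1}$. Let $\mathsf L_l$ be the total length. It does not depend on the signs $\epsilon$.

We claim that, uniformly in $u$ and $l$,
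$$\mathbb EW^l=\tau\kappa_l\frac u{k_l}\ \text{ with }\kappa_l\asymp\nu_l,\qquad\Delta(W^l)\le C\tau\nu_l,\qquad\mathbb E|W^l|^2+\mathbb E\mathsf L_l\le C\nu_l. \tag{12}$$
Moreover, $|W^l|$, $\mathsf L_l$ and $\nu_l$ are at most $\Lambda_l:=C2^{Cl^2}$, because $T\le\alpha2^l$ at level $l$.

For the mean, $\mathbb EZ=\tau\kappa_{l-1}u/k_l$, so $\kappa_l=\mathbb E[\sigma T]\kappa_{l-1}$. Then (11) gives $\kappa_l\asymp\nu_l$. In particular, $|\mathbb EZ|\le C\tau\nu_{l-1}k_l^{-1/2}$.

For $\Delta$, apply (10) given $(\sigma,T)$, and multiply by $\sigma$. Replace $\langle\nabla\phi(z+\cdot),\mathbb EZ\rangle$ by its Taylor polynomial $p$ of degree at most $\alpha-2$. This costs at most $C\Lambda_l^{\alpha-1}|\mathbb EZ|$ per term. Now $\mathbb Ep(H_{t,T})$ is a polynomial in $(t-1,T-t)$ of total degree at most $\alpha-2$. Hence
$$Q(T):=\sum_{t=1}^T\mathbb Ep(H_{t,T})$$
is a polynomial of degree at most $\alpha-1$, with $Q(0)=0$ and $Q(1)=p(0)$. Applying (11) to $Q(T)/T$ gives
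$$\mathbb E[\sigma Q(T)]=\mathbb E[\sigma T]\,p(0)=\langle\nabla\phi(z),\mathbb EW^l\rangle .$$
Taking maxima over $u$, we obtain the first of the following recursions. The other two follow directly from the construction.
$$\begin{aligned}
\Delta(W^l)&\le\mathbb ET\,\big(\Delta(W^{l-1})+C\tau\nu_{l-1}\Lambda_l^{\alpha-1}k_l^{-1/2}\big),\\
\mathbb E|W^l|^2&\le\mathbb ET\;\mathbb E|W^{l-1}|^2+C4^l\nu_{l-1}^2/k_l,\\
\mathbb E\mathsf L_l&\le C+\mathbb ET\,(\mathbb E\mathsf L_{l-1}+3l^2).
\end{aligned}$$
Divide by $\nu_l$ and sum over the levels. The series $\sum_l2^{Cl^2-l^3/2}$ and $\sum_ll^22^{-l}$ converge, which proves (12).

### C.2. The family of laws on $\mathbb R^k$

Let $l$ be the largest integer with $k_l\le k$. Since $l^3\le\log_2k<(l+1)^3$ and $m\ge k^{1/(\alpha-1)}$,
$$\Lambda_l\le C\sqrt m,\qquad\log(2k)\le C\nu_l .$$
By Kashin's theorem [18], there are two orthonormal bases of $\mathbb R^k$, with vectors $v_1,\dots,v_{2k}$ in all, such that
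$$\sum_{i=1}^{2k}|\langle v_i,y\rangle|\ge c\sqrt k\,|y|\qquad\text{for all }y\in\mathbb R^k .$$
Split each basis into groups of size $k_l$, and let $u\in\{\pm1\}^{2k}$. To draw $Z$, choose a group uniformly and place in its span a copy of $W^l$ built from the restriction of $u$. With $T=\lceil m/\nu_l\rceil$, so that $T\nu_l\asymp m$, set
$$U=(Z_1+\dots+Z_T)/\sqrt m .$$
Write $\mathbb P_u$ for the law of all the random choices, and $\mathbb P_0$ for their law when the signs $\epsilon$ are fair.

By (12), $\mathbb E_uZ=\tau\kappa_l\sum_iu_iv_i/(2k)$. Hence
$$\max_u\langle\mathbb E_uU,y\rangle\ge c_*\sqrt{q/k}\,|y|,\qquad T|\mathbb E_uZ|\le C\sqrt{qm/k}\le C\sqrt m, \tag{13}$$
for a constant $c_*>0$.

For independent centered vectors $X_t$, the Hoffmann-Jørgensen inequality [21, Theorem 6.20] gives
$$\Big\|\,\big|\textstyle\sum_tX_t\big|\,\Big\|_p\le C_p\Big(\Big\|\,\big|\sum_tX_t\big|\,\Big\|_2+\big\|\max_t|X_t|\big\|_p\Big).$$
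With (12) and (13), it shows that $|U|$ and $|H_{t,T}|/\sqrt m$ have $L_p(\mathbb P_u)$-norms at most $C_p$, for each fixed $p$.

Take $h^{2\alpha}=k/q$, and apply (10) at $z=0$ to the odd function $r(h\,\cdot/\sqrt m)$. By (2) and (12),
$$|\mathbb E_ur(hU)|\le C\Big(\frac h{\sqrt m}\Big)^\alpha\tau m\,\big(1+k^{-1/2}m^{(\alpha-1)/2}\big)\le Ch^\alpha\sqrt{q/k}=C. \tag{14}$$
The second inequality uses $m^{\alpha-1}\ge k$.

**Truncation.** The code length $\mathsf L$ of an outcome, including the top-level groups, is a sum of $T$ independent terms. Each is at most $C\sqrt m$ and has mean at most $C\nu_l$. By Chernoff's bound,
$$\mathbb P_u(\mathsf L>K_1m)\le e^{-c(K_1-C)\sqrt m}.$$
The likelihood ratio $w_u=d\mathbb P_u/d\mathbb P_0$ is the product over the steps of $1+\tau u_i\epsilon$, where $i$ is the coordinate of the step. There are at most $\mathsf L$ steps. Conditioning on all choices except the signs gives
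$$\mathbb E_u[w_u^{20};\ \mathsf L\le K_1m]\le e^{CK_1\tau^2m}\le e^{CK_1q}.$$
Let $\bar w_u$ be $w_u$ times the indicator of the event
$$\mathsf L\le K_1m,\qquad|U|\le K_1k^{1/(10\alpha)},\qquad w_u\le e^{K_2q}k^{1/10}. \tag{15}$$
Fix a small constant $\varepsilon>0$. Choose $K_1$ large and then $K_2$ large. The two bounds above, the moments of $U$ and Markov's inequality show that (15) fails with $\mathbb P_u$-probability at most $\varepsilon^2/k^2$. For $\varepsilon$ small enough, (13), (14) and the Cauchy–Schwarz inequality give
$$\max_u\langle\mathbb E_0[\bar w_uU],y\rangle\ge\tfrac{c_*}2\sqrt{q/k}\,|y|,\qquad|\mathbb E_0[\bar w_ur(hU)]|\le C. \tag{16}$$

Let $\mathcal U$ be the set of values of $U$ over outcomes that satisfy the first two conditions of (15). Then $|\mathcal U|\le2^{K_1m+1}$, and $|r(h\,\cdot)|\le Ck^{3/5}$ on $\mathcal U$.

### C.3. Proof of Lemma 2

A *sample* is a list of $n$ independent outcomes drawn from $\mathbb P_0$. Write $\hat{\mathbb E}_u[\psi]$ for the sample average of $\bar w_u\psi(U)$. Let $\mathcal F$ be the set of integer-valued functions on $\mathcal U$ bounded by $Ck^{3/5}$, with $C$ large enough to include $\lfloor r(h\,\cdot)\rfloor$. Consider the following conditions, each required for all $u$:

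- (i) $\hat{\mathbb E}_u[1]\le2$ and $\big|\hat{\mathbb E}_u[U]-\mathbb E_0[\bar w_uU]\big|\le c_*/(4\sqrt k)$;
- (ii) for a given $\psi\in\mathcal F$, $\big|\hat{\mathbb E}_u[\psi]-\mathbb E_0[\bar w_u\psi(U)]\big|\le1$.

By (15), the terms $\bar w_u$, $\sqrt k\,\bar w_u|U|$ and $\bar w_u|\psi|$ are at most $Ce^{K_2q}k^{7/10}$. Apply Hoeffding's inequality, with a union bound over the $4^k$ vectors $u$ and a $\frac12$-net of the unit sphere. For $n=\lceil Ck^{12/5}e^{2K_2q}\rceil$, each of (i) and (ii) fails with probability at most $1/(8k^2)$.

We now fix a short list of samples, following Newman's argument [19]. Draw $R$ independent samples conditioned on (i). For each $\psi$, each of them fails (ii) with probability at most $1/(4k^2)$. So the probability that more than $R/k^2$ fail is at most $e^{-R/k^4}$. Since $\log|\mathcal F|\le Ck|\mathcal U|$, some power of two $R\le Ck^5|\mathcal U|$ admits a list in which, for every $\psi\in\mathcal F$, at most $R/k^2$ samples fail (ii). Note that $\log_2R\le Cm$.

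The estimator picks one sample uniformly from this list, computes $\tilde F(hU)$ at its points, and returns
$$\hat g\in\arg\min_{v}\ \max_u\big|\hat{\mathbb E}_u[\tilde F(hU)-h\langle v,U\rangle]\big| .$$
Comparing with $v=g$ and using (i) and (16), we obtain, whatever the errors are,
$$\tfrac{c_*}4\,h\sqrt{q/k}\;|\hat g-g|\le C+2\max_u\big|\hat{\mathbb E}_u[r(hU)]\big| .$$
If the sample satisfies (ii) for $\psi=\lfloor r(h\,\cdot)\rfloor$, the right side is at most $C$ by (16). Otherwise it is at most $Ck^{3/5}$, and this happens with probability at most $k^{-2}$. Hence
$$\mathbb E|\hat g-g|^2\le Ch^{-2}k/q=C(k/q)^\gamma .\qquad\square$$

### C.4. Assembling the blocks

Let $s=b+\log N$. For a small constant $c_1>0$, set
$$q=\min\big(d,\max(1,\lfloor c_1\log N\rfloor)\big),\qquad K=\max(1,\lfloor c_1s\rfloor)^{\alpha-1}\ge q .$$
Partition the indices into consecutive blocks. The first has size $q$. After $i<d$ indices have been used, the next has size $k=\min(i,K)$. Complete the last block with dummy variables. The sizes sum to at most $2d$.

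The block preceding a block of size $k$ has at least $k/2$ indices $j$. Each of them satisfies $a_j\ge a_{i+1}$ and $\min(j,K)\le k$. Therefore
$$\sum_{\text{blocks after the first}}a_{i+1}^2k^\gamma\le2\sum_{j=1}^da_j^2\big(j^{-1/\alpha}+K^{-1/\alpha}\big). \tag{17}$$

Apply Lemma 2 in every block, with this $q$ and one common seed, and multiply by $A$. The first block contributes at most $Ca_1^2$ to the MSE. If there are other blocks, then $q\ge c\log N$. Since $K^{1/\alpha}\ge cs^\gamma$, (17) gives the MSE claimed in Theorem 2.

The seed has at most $C+Cc_1s$ bits. Draw at most $\lfloor b\rfloor$ of them at random. For $c_1$ small, at most $C+Cc_1\log N$ bits remain. Run the estimator for every value of the remaining bits and average the outputs. By Jensen's inequality, the bound on the MSE still holds. The number of evaluations is at most $Cd^{12/5}N^{Cc_1}$. This is at most $N$ when $Cc_1\le1/10$ and $N\ge C_\alpha d^3$. □

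## Appendix D Proof of Proposition 1

Use the partition of Section C.4 with $q=1$ and with $K$ the largest power of two not exceeding $\max(1,b)$. All block sizes are then powers of two.

In a block of size $k$, multiply the columns of a Hadamard matrix by independent fair signs, and normalize its rows to get an orthonormal basis $u_1,\dots,u_k$. All blocks share the same signs, and no sign is needed when $k=1$. With $h=k^{1/4}$, set
$$\hat g=h^{-1}\sum_{j=1}^k\tilde F(hu_j)\,u_j .$$
This takes $2k$ evaluations, hence at most $4d$ in total.

For $k>1$, each $u_j$ is uniform on $\{\pm k^{-1/2}\}^k$. Flipping its $i$-th coordinate changes $r(hu_j)$ by at most $2hk^{-1/2}|\partial_ir(hu_j)|+Ch^2/k$. Since $r$ is odd, the Efron–Stein inequality and (2) give $\mathbb Er(hu_j)^2\le Ch^4/k$. For $k=1$, the same bound follows from (2). Thus
$$\mathbb E|\hat g-g|^2\le C(h^2+k/h^2)\le C\sqrt k .$$
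Inequality (17) gives the stated MSE. The comparison with $\mathcal R(4d,b)$ follows from the lower bound in Theorem 2, because $(b+\log N)\log N\le(1+b)\log^2N$ for $N=4d$. □
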